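# Reproducing Kernel Krein Spaces with Prescribed Output Structure: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator-valued Hermitian kernel has a reproducing kernel Krein space (RKKS) exactly when it is a difference of two non-negative kernels. Kernels are usually designed to take values in a linear class of operators that encodes the structure of the outputs. We determine all classes for which the two components of the RKKS can always be chosen with kernels in the same class. The class is not assumed to be closed, to be an algebra or to contain the identity, and no norm control is assumed. The classes in question are the spaces $T^*\mathcal MT$, where $\mathcal M$ is an injective von Neumann algebra and $T$ has dense range and satisfies a stability inequality for finite block matrices. In particular, a class containing the identity qualifies if and only if it is an injective von Neumann algebra. A second result characterizes von Neumann algebras by an intrinsic form of the existence theorem.

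## 1 Introduction

Kernel methods for learning a map $F:\mathcal X\to\mathcal Y$ between function spaces use kernels with values in the space $\mathcal L(\mathcal Y)$ of bounded operators (Kadri et al., 2016). Saha and Balamurugan (2020) extended these methods to indefinite kernels. Their main structural result, Theorem 2.4 of that paper, says that a kernel $K$ has an RKKS if and only if $K=K_1-K_2$ with $K_1,K_2$ non-negative. We call this the *existence theorem*. It goes back to Schwartz (1964), Alpay (1991) and Constantinescu and Gheondea (1997).

The values of a kernel are seldom arbitrary. They may be multiples of one integral operator, multiplication operators, banded matrices, or operators commuting with a symmetry group. The existence theorem does not keep track of this structure. The given $K_1,K_2$ need not share it. Even when they do, the construction replaces them by kernels whose Hilbert spaces intersect trivially, and this step can destroy it. Yet the new kernels are the ones that define the norm and the hypothesis ball used in generalization bounds. We therefore ask for which linear classes $\mathcal S\subset\mathcal L(\mathcal Y)$ the RKKS can always be built inside $\mathcal S$.

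**Contributions:** Theorem 2.6 answers this question for every linear class closed under adjoints, over the real or complex numbers. It also bounds the resulting kernels pointwise. The existence theorem is the case $\mathcal S=\mathcal L(\mathcal Y)$.

The closest earlier results (Wittstock, 1981; Haagerup, 1985; Bhattacharyya et al., 2013) assume that the class is an operator algebra. They ask for a decomposition and do not require trivially intersecting components. We assume no algebraic or topological structure. The main work is to show that the RKKS requirement forces an order unit, a multiplication and weak\* closedness. Injectivity then follows from Haagerup's theorem and a uniform boundedness argument.

Theorem 3.1 treats the variant in which the given $K_1,K_2$ already take values in $\mathcal S$. To our knowledge, both characterizations are new.

**Paper organization:** Section 2 contains the classification and examples. Section 3 treats the intrinsic variant, and Section 4 treats output symmetries. Earlier work is discussed in Section 5, and Section 6 lists what remains open. The quoted results and all proofs are in Appendices A–C.

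## 2 Output Classes and Function-valued Reproducing Kernel Krein Spaces

The following setting includes the usual spaces of square integrable functions.

**Assumption 2.1.** $\mathcal X$ and $\mathcal Y$ are non-zero separable Hilbert spaces over $\mathbb F=\mathbb R$ or $\mathbb C$.

A *kernel* on a set $Z$ is a map $K:Z\times Z\to\mathcal L(\mathcal Y)$ with $K(x,z)=K(z,x)^*$. It is *non-negative*, written $K\ge0$, if $\sum_{i,j}\langle K(z_i,z_j)y_j,y_i\rangle\ge0$ for all finite families $z_i\in Z$, $y_i\in\mathcal Y$. It is *generalized* if it is a difference of two non-negative kernels. A *majorant* of $K$ is a kernel $L$ with $L\pm K\ge0$. Majorants correspond to decompositions $K=K_1-K_2$ through $L=K_1+K_2$.

**Definition 2.1. Output Class.** An output class is a linear subspace $\mathcal S\subset\mathcal L(\mathcal Y)$ that is closed under adjoints.

An RKKS of $K$ is a Krein space $(\mathcal K,[\cdot,\cdot])$ of $\mathcal Y$-valued functions that contains every $K(\cdot,x)y$ and satisfies $[F,K(\cdot,x)y]=\langle F(x),y\rangle$. In a fundamental decomposition $\mathcal K=\mathcal H_1\oplus\mathcal H_2$, both components are reproducing kernel Hilbert spaces. Their kernels satisfy $K=K_1-K_2$.

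**Definition 2.2. Admissible Class.** An RKKS is *$\mathcal S$-valued* if it has a fundamental decomposition whose kernels $K_1,K_2$ take values in $\mathcal S$. The class $\mathcal S$ is *admissible* if every $\mathcal S$-valued generalized kernel on $\mathcal X$ has an $\mathcal S$-valued RKKS.

A *von Neumann algebra* $\mathcal M\subset\mathcal L(\mathcal Z)$ is a weak\* closed algebra that contains $I$ and is closed under adjoints. It is *injective* if there is a unital completely positive projection of $\mathcal L(\mathcal Z)$ onto $\mathcal M$. Finite-dimensional and commutative von Neumann algebras are injective, and so is $\mathcal L(\mathcal Z)$.

For a kernel $\mathbf m$ on a finite set, put
$$\gamma(\mathbf m)=\inf\Big\{\max_z\|L(z,z)\| : L\text{ is a majorant of }\mathbf m\Big\}.$$
Let $\gamma_{\mathcal M}(\mathbf m)$ be the same infimum over $\mathcal M$-valued majorants. Expressions such as $T^*\mathbf mT$ are understood entrywise.

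**Definition 2.3. Stable Pair.** Let $\mathcal M\subset\mathcal L(\mathcal Z)$ be a von Neumann algebra, and let $T:\mathcal Y\to\mathcal Z$ be bounded with dense range. The pair $(\mathcal M,T)$ is *stable with constant $C$* if
$$\gamma(\mathbf m)\le C\,\gamma(T^*\mathbf mT)\tag{1}$$
for every $\mathcal M$-valued kernel $\mathbf m$ on a finite set.

For $T=I$ this holds with $C=1$. It also holds whenever $\mathcal M$ is finite-dimensional (Appendix B.7).

Our first lemma records that the classical spectral construction of an RKKS stays inside a von Neumann algebra.

**Lemma 2.2.** Let $\mathcal M$ be a von Neumann algebra, and let $K$ be an $\mathcal M$-valued kernel with an $\mathcal M$-valued majorant $L$. Then $K$ has an $\mathcal M$-valued RKKS with $K_1+K_2\le L$.

The next two lemmas recover an algebra from an arbitrary admissible class.

**Lemma 2.3.** If $\mathcal S\neq\{0\}$ is admissible, then $\mathcal S=T^*\mathcal MT$, where $T:\mathcal Y\to\mathcal Z$ is bounded with dense range and $\mathcal M\subset\mathcal L(\mathcal Z)$ is an admissible class containing $I$.

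**Lemma 2.4.** An admissible class containing $I$ is a von Neumann algebra.

Admissibility involves no constants. The following lemma shows that a constant appears automatically, even if only continuous kernels are tested.

**Lemma 2.5.** Let $\mathcal S=T^*\mathcal MT$, where $\mathcal M$ is a von Neumann algebra and $T$ is bounded with dense range. Suppose that an $\mathcal S$-valued kernel on $\mathcal X$ has an $\mathcal S$-valued majorant whenever it is a difference of two bounded, norm-continuous, non-negative kernels. Then there is a constant $C$ such that
$$\gamma_{\mathcal M}(\mathbf m)\le C\,\gamma(T^*\mathbf mT)\tag{2}$$
for every $\mathcal M$-valued kernel $\mathbf m$ on a finite set.

**Corollary 2.5.1.** Under the hypotheses of Lemma 2.5, the pair $(\mathcal M,T)$ is stable and $\mathcal M$ is injective.

Together these results give the classification.

**Theorem 2.6.** An output class $\mathcal S$ is admissible if and only if $\mathcal S=T^*\mathcal MT$ for a stable pair $(\mathcal M,T)$ with $\mathcal M$ injective.

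In that case, let $C$ be the constant in (1). Let $K$ be an $\mathcal S$-valued kernel on $\mathcal X$ and let $L$ be any majorant of $K$, not necessarily $\mathcal S$-valued. Then $K$ has an $\mathcal S$-valued RKKS with
$$K_1(x,x)+K_2(x,x)\le C\,\|L(x,x)\|\;T^*T\qquad(x\in\mathcal X).\tag{3}$$

For the most common classes the stability condition disappears.

**Corollary 2.6.1.**

1. A class containing $I$ is admissible if and only if it is an injective von Neumann algebra. Then (3) holds with $T=I$ and $C=1$.
2. Every admissible class is weak\* closed.
3. Suppose $\mathcal S$ is finite-dimensional or consists of compact operators. Then $\mathcal S$ is admissible if and only if $\mathcal S=T^*\mathcal MT$, with $T$ of dense range and $\mathcal M$ a finite-dimensional von Neumann algebra.

The proofs are in Appendix B.

**Examples of output classes:**

- Separable kernels $g(x,z)P$ with a fixed $P\ge0$ take values in $\mathbb FP$, which is admissible.
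- Kernels $g_1T_1-g_2T_2$, as in Appendix D of Saha and Balamurugan (2020), take values in $\operatorname{span}\{T_1,T_2\}$. Let $T_1,T_2$ be self-adjoint and linearly independent. The class is admissible exactly when it has a basis $P_1,P_2\ge0$ with $\operatorname{ran}P_1^{1/2}\cap\operatorname{ran}P_2^{1/2}=\{0\}$ (Appendix B.7).
- No infinite-dimensional class of Hilbert–Schmidt integral operators is admissible.
- On $L^2[0,1]$, the multiplications by bounded measurable functions form an admissible class. The multiplications by continuous functions do not.
- Toeplitz operators on $\ell^2(\mathbb N)$, and tridiagonal matrices of size at least three, form non-admissible classes because they are not algebras.
- Injectivity as an abstract C\*-algebra is not enough. If $\omega$ is the limit along a free ultrafilter, then $\{\operatorname{diag}(f)\oplus\omega(f):f\in\ell^\infty\}$ is a copy of $\ell^\infty$ on $\ell^2\oplus\mathbb F$. It is not weak\* closed, so it is not admissible.

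## 3 An Intrinsic Form of the Existence Theorem

One can also restrict both sides of the existence theorem to $\mathcal S$. What remains is the passage to components with trivial intersection, which is Corollary 2.3.1 of Saha and Balamurugan (2020). Injectivity plays no role in this step.

**Theorem 3.1.** Let $\mathcal S$ be an output class containing $I$ that is either a C\*-algebra or weak\* closed. The following are equivalent.

1. A kernel on $\mathcal X$ has an $\mathcal S$-valued RKKS if and only if it is a difference of two $\mathcal S$-valued non-negative kernels.
2. $\mathcal S$ is a von Neumann algebra.

The proof is in Appendix C.

## 4 Output Symmetries and the Hypothesis Ball

The generalization bound of Saha and Balamurugan (2020) concerns the ball
$$\mathcal B_{\mathcal K}=\{F_1+F_2:\|F_1\|_{\mathcal H_1}^2+\|F_2\|_{\mathcal H_2}^2\le1\},$$
which depends on the fundamental decomposition. Let a group $\Gamma$ act on $\mathcal Y$ through a unitary representation $\pi$. The map $F\mapsto\pi(g)F(\cdot)$ is unitary on $\mathcal H_i$ exactly when $\pi(g)K_i\pi(g)^*=K_i$. Applying Corollary 2.6.1 to the commutant $\pi(\Gamma)'$ therefore gives the following.

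**Corollary 4.1.** The algebra $\pi(\Gamma)'$ is injective if and only if every generalized kernel commuting with $\pi$ has an RKKS on whose two components $\Gamma$ acts unitarily. In that case $\mathcal B_{\mathcal K}$ can be made invariant without increasing $\|K_1(x,x)+K_2(x,x)\|$ at any point.

The condition holds for amenable groups, by averaging against an invariant mean. It fails for the complex regular representation of a countable non-amenable group (see Brown and Ozawa, 2008). By Corollary 2.5.1, a difference of two bounded norm-continuous non-negative kernels then already gives a counterexample.

## 5 Related Work

The existence theory for RKKS is surveyed by Gheondea (2013). Invariant versions were obtained by Constantinescu and Gheondea (2001) and Gheondea (2026). The criteria of the former paper require a majorant that is already compatible with the action. Lemma 2.2 is their spectral construction, and we claim no novelty for it.

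Ong et al. (2004) introduced RKKS to machine learning. Liu et al. (2021) and Da Costa et al. (2024) study when an invariant scalar kernel has a positive decomposition.

Wittstock (1981) decomposed completely bounded maps into injective C\*-algebras. Haagerup (1985) proved the converse for von Neumann algebras, and we use his theorem. Okayasu (2026) showed that its isometric form needs only maps on $\ell^\infty_3$, and Blecher and Pretorius (2025) treat real scalars. Converses for C\*-algebras are discussed by Huruya (1985) and Smith and Williams (1986).

The closest result on kernels is due to Bhattacharyya et al. (2013). It implies that a generalized kernel with values in an injective C\*-algebra is a difference of non-negative kernels with values in that algebra. The last example of Section 2 shows that this cannot in general be upgraded to an RKKS with values in the algebra.

## 6 Conclusion

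We have found all linear classes of operators within which a function-valued RKKS can always be built. Two questions remain. The test kernel behind Lemmas 2.3 and 2.4 carries no continuity, and we do not know which further classes qualify if only continuous kernels are considered. We also do not know whether Theorem 3.1 holds for every class containing $I$.

## A Primer on Linearizations and Operator Algebras

### A.1 Linearizations

A *linearization* of a kernel $K$ on $Z$ consists of a Hilbert space $\mathcal H$, a self-adjoint unitary $J$ on $\mathcal H$, and bounded operators $V(z):\mathcal Y\to\mathcal H$, such that
$$K(x,z)=V(x)^*JV(z)$$
and the ranges of the $V(z)$ span a dense subspace. Its *Gram kernel* is $V(x)^*V(z)$. Density gives a cancellation rule: for $h\in\mathcal H$,
$$V(z)^*Jh=0\ \text{ for all }z\in Z\quad\Longrightarrow\quad h=0.\tag{4}$$

The following correspondence is standard (see Gheondea, 2013, Proposition 3.2).

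**Lemma A.1.** An $\mathcal S$-valued kernel has an $\mathcal S$-valued RKKS if and only if it has a linearization with an $\mathcal S$-valued Gram kernel. The Gram kernel equals $K_1+K_2$.

*Proof.* Given $\mathcal K=\mathcal H_1\oplus\mathcal H_2$, let $\mathcal H$ be the Hilbert direct sum, with projections $Q_1,Q_2$. Put $J=Q_1-Q_2$ and $V(z)y=K(\cdot,z)y$. By the reproducing property and the closed graph theorem, $V(z)$ is bounded and $F(z)=V(z)^*JF$. This gives the factorization and the density. The kernel of $\mathcal H_i$ is $V(x)^*Q_iV(z)$.

Conversely, by (4) the map $h\mapsto V(\cdot)^*Jh$ is injective. It carries $\mathcal H$, with the form $\langle J\cdot,\cdot\rangle$ and the eigenspaces of $J$, to an RKKS with a fundamental decomposition. In both directions $K_1+K_2$ is the Gram kernel and $K_1-K_2=K$. ∎

A kernel on a set $Z$ of cardinality at most that of the continuum can be placed on $\mathcal X$ by identifying $Z$ with a subset and extending by zero. Majorants extend in the same way. By (4), any linearization of the extension has $V=0$ outside $Z$. We may therefore use test kernels on such sets.

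### A.2 Operator algebras

**Lemma A.2.** Let $\mathcal N$ be a norm-closed output class containing $I$. Suppose that $p\ge0$ is invertible and $apb\in\mathcal N$ for all $a,b\in\mathcal N$. Then $\mathcal N$ is a C\*-algebra.

*Proof.* We have $p\mathcal N\subset\mathcal N$, and $p^{-1}$ is a norm limit of polynomials in $p$. Hence $p^{-1}\mathcal N\subset\mathcal N$, and $ab=ap(p^{-1}b)\in\mathcal N$. ∎

We quote four results, all over $\mathbb C$. Here "c.p." means completely positive, and a map is self-adjoint if it preserves adjoints.

**(P1)** (Pedersen, 1979, Theorem 2.4.3.) Let a C\*-algebra on a separable Hilbert space contain $I$ and the strong limit of each of its bounded increasing self-adjoint sequences. Then it is a von Neumann algebra.

**(P2)** (Pedersen, 1972.) A C\*-algebra of operators whose maximal abelian \*-subalgebras are all weakly closed is weakly closed.

**(W)** (Wittstock, 1981.) For every self-adjoint linear $\phi:\ell^\infty_n\to\mathcal L(\mathcal Z)$ there is a c.p. map $\psi$ with $\psi\pm\phi$ c.p. and $\|\psi(1)\|\le\|\phi\|_{cb}$.

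**(H)** (Haagerup, 1985, Theorem 2.1.) Let $\mathcal M$ be a von Neumann algebra and $c<\infty$. Suppose that for every $n$ and every self-adjoint linear $\phi:\ell^\infty_n\to\mathcal M$ there is a c.p. map $\psi:\ell^\infty_n\to\mathcal M$ with $\psi\pm\phi$ c.p. and $\|\psi(1)\|\le c\|\phi\|_{cb}$. Then $\mathcal M$ is injective.

Haagerup states the hypothesis as a uniform bound on $\|\phi\|_{dec}/\|\phi\|_{cb}$. The form above gives this bound with constant $2c$, by taking real and imaginary parts.

For $\mathbb F=\mathbb R$ we write $\mathcal S_{\mathbb C}=\mathcal S+i\mathcal S$, acting on the complexified space. For $\mathbb F=\mathbb C$ we put $\mathcal S_{\mathbb C}=\mathcal S$. If $\mathcal S_{\mathbb C}$ is a von Neumann algebra, so is $\mathcal S$. If it is also injective, so is $\mathcal S$: compose the projection with the c.p. map $a+ib\mapsto a$.

## B Proofs of the Results in Section 2

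### B.1 Proof of Lemma 2.2

Write $L(x,z)=W(x)^*W(z)$, where the ranges of the $W(z)$ span a dense subspace of a Hilbert space $\mathcal H_0$. Since $-L\le K\le L$, there is a self-adjoint contraction $G$ on $\mathcal H_0$ with $K(x,z)=W(x)^*GW(z)$. Then
$$\mathcal H=(\ker G)^\perp,\qquad J=\operatorname{sgn}G,\qquad V(z)=|G|^{1/2}W(z)$$
is a linearization of $K$. Its Gram kernel $W(x)^*|G|W(z)$ is at most $L$.

Let $u$ be a unitary in the commutant $\mathcal M'$. Since $u$ commutes with the values of $L$, the formula $UW(z)y=W(z)uy$ defines a unitary $U$ on $\mathcal H_0$. Since $u$ commutes with the values of $K$, we have $U^*GU=G$. So $U$ commutes with $|G|$, and $u$ commutes with $W(x)^*|G|W(z)$.

An operator commuting with all unitaries of $\mathcal M'$ commutes with $\mathcal M'$. Over either field, use $2e-I$ for projections $e$, and $\exp(ta)$ for skew-adjoint $a$. Thus the Gram kernel takes values in $\mathcal M''=\mathcal M$, and Lemma A.1 applies. ∎

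### B.2 A test kernel

Let $\mathcal S$ be admissible, and let $\Lambda$ be a set with the cardinality of the continuum. Let $\mathcal D$ be the vector space of countably supported families $d=(d_k)_{k\in\Lambda}$ in $\mathcal S$ with
$$\|d\|^2=\sup_{\|y\|\le1}\sum_k\|d_ky\|^2<\infty.$$
Each $d$ is a bounded operator $\mathcal Y\to\ell^2(\Lambda;\mathcal Y)$. Let $\iota_k$ be the inclusion of $\mathcal Y$ as the $k$-th coordinate, so that $\iota_ks\in\mathcal D$ for $s\in\mathcal S$.

The set $Z=\Lambda\sqcup\mathcal D$ has the cardinality of the continuum. Define
$$K(k,d)=d_k,\qquad K(d,k)=d_k^*,\qquad K(k,k')=K(d,d')=0.$$
Put $L(k,k')=\iota_k^*\iota_{k'}$ and $L(d,d')=d^*d'$, and let $L$ vanish on mixed pairs. Then $L\pm K$ has the form $R(x)^*R(z)$, with $R(k)=\iota_k$ and $R(d)=\pm d$. So $K$ is an $\mathcal S$-valued generalized kernel.

Fix a linearization $(\mathcal H,J,V)$ with an $\mathcal S$-valued Gram kernel. For each $z$, the map $d\mapsto K(z,d)$ is linear and bounded. By (4), $d\mapsto V(d)$ is linear.

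**Lemma B.1.** There are a finite set $\Lambda_0\subset\Lambda$ and $c>0$ such that $\|V(d)\|\le c\|d\|$ for every finitely supported $d\in\mathcal D$ vanishing on $\Lambda_0$.

*Proof.* Otherwise we can choose inductively $d^{(n)}\in\mathcal D$, with disjoint finite supports, such that $\|d^{(n)}\|=1$ and $\|V(d^{(n)})\|\ge n$. For $\alpha\in\ell^1$, put $d(\alpha)=\sum_n\alpha_nd^{(n)}$. Since the supports are disjoint, its entries lie in $\mathcal S$. Thus $d(\alpha)\in\mathcal D$ and $\|d(\alpha)\|\le\|\alpha\|_1$.

The linear map $\alpha\mapsto V(d(\alpha))$ has a closed graph. Indeed, if $\alpha^j\to0$ and $V(d(\alpha^j))\to R$ in norm, then $V(z)^*JR=\lim_jK(z,d(\alpha^j))=0$ for all $z$, so $R=0$ by (4). The map is therefore bounded, which contradicts the choice of the $d^{(n)}$. ∎

### B.3 Proof of Lemma 2.3

Fix $k\notin\Lambda_0$. Put $l=V(k)^*V(k)$, and for $s\in\mathcal S$ put $q(s)=V(\iota_ks)^*V(\iota_ks)$. These are non-negative elements of $\mathcal S$. Since $s=V(k)^*JV(\iota_ks)$, the Cauchy–Schwarz inequality and Lemma B.1 give
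$$|\langle sy,u\rangle|^2\le\langle lu,u\rangle\,\langle q(s)y,y\rangle,\qquad\|q(s)\|\le c^2\|s\|^2.\tag{5}$$

We iterate (5), in the manner of the repeated squaring argument of Reid (1951). Let $s_0\in\mathcal S$ be non-negative, and put $s_{n+1}=q(s_n)$. Then $c^2\|s_n\|\le(c^2\|s_0\|)^{2^n}$. If $\langle ly,y\rangle=1$, we obtain
$$\langle s_0y,y\rangle^{2^n}\le\langle s_ny,y\rangle\le c^{-2}(c^2\|s_0\|)^{2^n}\|y\|^2.$$
Taking $2^n$-th roots and letting $n\to\infty$ gives $\langle s_0y,y\rangle\le c^2\|s_0\|$. If $\langle ly,y\rangle=0$, then $\langle s_0y,y\rangle=0$ by (5). Hence
$$s_0\le c^2\|s_0\|\,l.\tag{6}$$

Let $\mathcal Z$ be the closure of the range of $l^{1/2}$, and let $T=l^{1/2}:\mathcal Y\to\mathcal Z$. Applying (6) to $q(s)$ in (5) gives
$$|\langle sy,u\rangle|\le c^2\|s\|\,\|Ty\|\,\|Tu\|.$$
So each $s\in\mathcal S$ equals $T^*mT$ for a unique $m\in\mathcal L(\mathcal Z)$. These operators $m$ form an output class $\mathcal M$. It contains $I$ because $l\in\mathcal S$.

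It remains to show that $\mathcal M$ is admissible. Let $\widetilde K$ be an $\mathcal M$-valued generalized kernel. Then $T^*\widetilde KT$ is $\mathcal S$-valued and generalized. It has a linearization $(\mathcal H',J',W)$ with Gram kernel $T^*\widetilde LT$, where $\widetilde L$ is $\mathcal M$-valued. Since $\|W(x)y\|^2\le\|\widetilde L(x,x)\|\,\|Ty\|^2$, we can write $W(x)=\widetilde W(x)T$ with $\widetilde W(x)$ bounded. As $T$ has dense range, $(\mathcal H',J',\widetilde W)$ is a linearization of $\widetilde K$ with Gram kernel $\widetilde L$. ∎

### B.4 Proof of Lemma 2.4

We keep the notation of Appendix B.2 and assume $I\in\mathcal S$. Then $\iota_k\in\mathcal D$, and we put $V_k=V(\iota_k)$.

*Step 1: an orthogonal sequence.* Let $h\in\mathcal H$ and $u\in\mathcal Y$. For finitely supported scalars $(\beta_k)$ vanishing on $\Lambda_0$, Lemma B.1 gives
$$\Big|\sum_k\beta_k\langle V_ku,h\rangle\Big|\le c\,\|\beta\|_2\,\|u\|\,\|h\|.$$
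So $\langle V_ku,h\rangle\ne0$ for only countably many $k$. Take $h=V_{k'}y$, and let $u,y$ range over a countable dense set. It follows that, for each $k'$, we have $V_{k'}^*V_k=0$ for all but countably many $k$.

Choose $r$ so that $\{k\notin\Lambda_0:\|V(k)\|\le r\}$ is uncountable. From this set we can select inductively distinct indices, relabelled $1,2,\dots$, with $V_i^*V_j=0$ for $i\ne j$. Since $V(j)^*JV_j=K(j,\iota_j)=I$, the operators $p_j=V_j^*V_j\in\mathcal S$ satisfy
$$r^{-2}I\le p_j\le c^2I.\tag{7}$$

*Step 2: infinite sums.* Let $d\in\mathcal D$ be supported on $\{1,2,\dots\}$. The series $\sum_jV_jd_jy$ has orthogonal terms and converges by (7). For each $z\in Z$, applying $V(z)^*J$ to its sum gives $K(z,d)y$. By (4), the sum equals $V(d)y$. So for any two such families $d,d'$,
$$\sum_jd_j^*p_jd'_j=V(d)^*V(d')\in\mathcal S,\tag{8}$$
where the series converges in the weak operator topology.

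*Step 3: $\mathcal S$ is a C\*-algebra.* By (8), $ap_1b\in\mathcal S$ for all $a,b\in\mathcal S$. Lemma A.2 shows that the norm closure $\overline{\mathcal S}$ is a C\*-algebra. In particular, $p_j\mathcal S$ is dense in $\overline{\mathcal S}$ for each $j$.

Given $s\in\overline{\mathcal S}$, choose inductively $b_j\in\mathcal S$ with
$$\Big\|s-\sum_{i\le j}p_ib_i\Big\|\le4^{-j}.$$
By (7), $\|b_j\|\le5r^24^{-j}$ for $j\ge2$. Thus $d_j=2^{-j}I$ and $d'_j=2^jb_j$ define elements of $\mathcal D$, and (8) gives $s\in\mathcal S$.

*Step 4: weak closedness.* We now know that $p_j^{-1}\in\mathcal S$. By (7), we may replace $d'_j$ by $p_j^{-1}d'_j$ in (8). Hence $\sum_jd_j^*d'_j\in\mathcal S$ for all sequences $d,d'$ in $\mathcal S$ of finite norm. Separating real and imaginary parts gives the same property for $\mathcal S_{\mathbb C}$.

Let $a_0\le a_1\le\cdots$ be a bounded self-adjoint sequence in $\mathcal S_{\mathbb C}$. Taking $d_j=d'_j=(a_j-a_{j-1})^{1/2}$ shows that its strong limit lies in $\mathcal S_{\mathbb C}$. By (P1), $\mathcal S_{\mathbb C}$ is a von Neumann algebra, and so is $\mathcal S$. ∎

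### B.5 Proofs of Lemma 2.5 and Corollary 2.5.1

*Proof of Lemma 2.5.* Suppose that (2) fails for every $C$. After scaling, there are $\mathcal M$-valued kernels $\mathbf m_n$ on finite sets $Z_n$ with
$$\gamma(T^*\mathbf m_nT)<2^{-n},\qquad\gamma_{\mathcal M}(\mathbf m_n)>n.\tag{9}$$

We may assume that $\mathbf m_n$ vanishes on the diagonal, because replacing a kernel $\mathbf m$ by $\widehat{\mathbf m}=\begin{pmatrix}0&\mathbf m\\\mathbf m&0\end{pmatrix}$ changes neither quantity. Indeed, if $L$ is a majorant of $\mathbf m$, then $\operatorname{diag}(L,L)$ is one of $\widehat{\mathbf m}$. Conversely, let $[L_{ij}]$ be a majorant of $\widehat{\mathbf m}$. Compressing by the vectors $(1,1)$ and $(1,-1)$ and adding shows that $(L_{11}+L_{22})/2$ is a majorant of $\mathbf m$.

Choose majorants $L_n$ of $T^*\mathbf m_nT$ whose diagonal entries have norm at most $2^{-n}$. On $Z=\prod_nZ_n$, let $\delta_n(x,z)$ equal $1$ if $x_i=z_i$ for all $i<n$, and $0$ otherwise. Define
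$$\widetilde K(x,z)=\sum_n\delta_n(x,z)\,\mathbf m_n(x_n,z_n),\qquad L(x,z)=\sum_n\delta_n(x,z)\,L_n(x_n,z_n).$$
The first sum has at most one non-zero term, so $K=T^*\widetilde KT$ is $\mathcal S$-valued. Each kernel $\delta_n(x,z)(L_n\pm T^*\mathbf m_nT)(x_n,z_n)$ is non-negative, locally constant and bounded by $2^{1-n}$. Thus $L\pm K$ are bounded, norm-continuous and non-negative.

Suppose that $K$ has an $\mathcal S$-valued majorant $T^*\widetilde LT$. As $T$ has dense range, $\widetilde L$ is an $\mathcal M$-valued majorant of $\widetilde K$. The sets $A_n=\{x:\|\widetilde L(x,x)\|\le n\}$ cover $Z$.

Fix $a_1,\dots,a_{n-1}$. The set $A_n$ cannot contain, for every $a\in Z_n$, a point beginning with $(a_1,\dots,a_{n-1},a)$. On one such point for each $a$, the kernel $\widetilde K$ would equal $\mathbf m_n$, and $\widetilde L$ would give $\gamma_{\mathcal M}(\mathbf m_n)\le n$, contrary to (9). We can therefore choose $a_1,a_2,\dots$ inductively so that no point of $A_n$ begins with $(a_1,\dots,a_n)$. The point $(a_n)_n$ then lies in no $A_n$, a contradiction. So $K$ has no $\mathcal S$-valued majorant.

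It remains to move $K$ to $\mathcal X$ continuously. Identify $Z$ with a Cantor set in $\mathbb R$. For $t\in Z$, let $\mu_t$ be the point mass at $t$. Extend $t\mapsto\mu_t$ affinely across the bounded gaps of $Z$, and as a constant on each of the two unbounded gaps. This is a weakly continuous family of probability measures, each with at most two atoms. For a non-zero continuous real-linear functional $f:\mathcal X\to\mathbb R$, put
$$K'(x,z)=\iint K\,d\mu_{f(x)}\,d\mu_{f(z)},$$
and define $L'$ from $L$ in the same way.

The kernel $K'$ is $\mathcal S$-valued, and $L'\pm K'$ are bounded and non-negative. They are norm-continuous because $L\pm K$ are uniform limits of locally constant kernels. Finally, $K'$ restricts to a copy of $K$, so it has no $\mathcal S$-valued majorant. This contradicts the hypothesis. ∎

*Proof of Corollary 2.5.1.* Since $\gamma\le\gamma_{\mathcal M}$, inequality (2) implies (1). Since $\gamma(T^*\mathbf mT)\le\|T\|^2\gamma(\mathbf m)$, it also implies
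$$\gamma_{\mathcal M}(\mathbf m)\le C'\gamma(\mathbf m),\qquad C'=C\|T\|^2.\tag{10}$$

If $\mathbb F=\mathbb R$, then (10) passes to $\mathcal M_{\mathbb C}$ with constant $2C'$. To see this, associate with $\mathbf m=\mathbf a+i\mathbf b$ the real kernel $\mathbf m^{\mathbb R}=\begin{pmatrix}\mathbf a&-\mathbf b\\\mathbf b&\mathbf a\end{pmatrix}$ on two copies of the index set. This operation preserves non-negativity, so $\gamma(\mathbf m^{\mathbb R})\le\gamma(\mathbf m)$. Also $\mathbf m=w^*\mathbf m^{\mathbb R}w$ for $w=(1,-i)^\top/\sqrt2$. Compressing majorants by $w$ gives $\gamma_{\mathcal M_{\mathbb C}}(\mathbf m)\le2\gamma_{\mathcal M}(\mathbf m^{\mathbb R})$. We may thus assume $\mathbb F=\mathbb C$.

Let $\phi:\ell_n^\infty\to\mathcal M$ be self-adjoint with $\|\phi\|_{cb}=1$. Put $\chi=(e^{2\pi ij/n})_j\in\ell_n^\infty$, and let $\mathbf m(g,h)=\phi(\chi^{h-g})$ for $g,h\in\mathbb Z_n$. Applying the map from (W) to $\chi^{h-g}$ shows that $\gamma(\mathbf m)\le1$. By (10), $\mathbf m$ has an $\mathcal M$-valued majorant $L$ whose diagonal is bounded by $C'+1$.

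After averaging over the translations of $\mathbb Z_n$, we may write $L(g,h)=\psi(\chi^{h-g})$ for a linear map $\psi:\ell^\infty_n\to\mathcal M$. The powers of $\chi$ span $\ell_n^\infty$, so $L\pm\mathbf m\ge0$ gives $(\psi\pm\phi)(v^*v)\ge0$ for all $v$. Positive maps on $\ell^\infty_n$ are c.p., and $\|\psi(1)\|\le C'+1$. By (H), $\mathcal M$ is injective. ∎

### B.6 Proof of Theorem 2.6

The class $\{0\}$ corresponds to $\mathcal Z=\{0\}$, so we assume $\mathcal S\ne\{0\}$.

Suppose that $\mathcal S$ is admissible. By Lemmas 2.3 and 2.4, $\mathcal S=T^*\mathcal MT$ with $\mathcal M$ a von Neumann algebra and $T$ of dense range. An $\mathcal S$-valued RKKS provides the $\mathcal S$-valued majorant $K_1+K_2$. So Corollary 2.5.1 gives stability and injectivity.

Conversely, let $(\mathcal M,T)$ be stable with constant $C$, and let $E$ be a unital c.p. projection onto $\mathcal M$. Let $K=T^*\widetilde KT$ have a majorant $L$, where $\widetilde K$ is $\mathcal M$-valued. Put $w(x)=\|L(x,x)\|^{1/2}$. If $w(x)=0$, then $K(x,\cdot)=0$ and hence $\widetilde K(x,\cdot)=0$. We discard these points and extend by zero at the end.

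On a finite set $A$, the kernel $K(x,z)/(w(x)w(z))$ has $\gamma\le1$. By (1), for $0<\varepsilon\le1$ the restriction of $\widetilde K$ to $A$ has a majorant $L_{A,\varepsilon}$ with
$$\|L_{A,\varepsilon}(x,z)\|\le(C+\varepsilon)\,w(x)w(z).$$
Extend it by zero. Operator balls are compact in the weak operator topology, so by Tychonoff's theorem these kernels have a pointwise cluster point $L_1$ as $A$ increases and $\varepsilon\downarrow0$. It is a majorant of $\widetilde K$ with $L_1(x,x)\le Cw(x)^2I$.

The kernel $E\circ L_1$ is an $\mathcal M$-valued majorant of $\widetilde K$ with the same bound. By Lemmas 2.2 and A.1, $\widetilde K$ has a linearization $(\mathcal H,J,\widetilde V)$ with an $\mathcal M$-valued Gram kernel $\widetilde L\le E\circ L_1$. Since $T$ has dense range, $(\mathcal H,J,\widetilde V(\cdot)T)$ is a linearization of $K$. Its Gram kernel $T^*\widetilde LT$ is $\mathcal S$-valued and satisfies (3). ∎

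### B.7 Proof of Corollary 2.6.1 and the two-dimensional example

*Part 1.* Necessity follows from Lemma 2.4 and Corollary 2.5.1 with $T=I$. Sufficiency is Theorem 2.6.

*Part 2.* The two-point kernel $\begin{pmatrix}0&m\\m^*&0\end{pmatrix}$ has $\gamma=\|m\|$. So (1) gives
$$\|m\|\le C\|T^*mT\|\qquad(m\in\mathcal M).\tag{11}$$
The weak\* continuous map $m\mapsto T^*mT$ therefore has norm-closed range. By the closed range theorem, its range is weak\* closed.

*Part 3.* Let $\mathcal S=T^*\mathcal MT$ as in Theorem 2.6. Then $\dim\mathcal M=\dim\mathcal S$. If $\mathcal S$ consists of compact operators, then $T^*T$ is compact, and so is $T$. Approximating $T$ by finite-rank operators shows that $m\mapsto T^*mT$ is a compact map. By (11), $\dim\mathcal M<\infty$.

Conversely, let $\dim\mathcal M<\infty$. Then $\mathcal M$ is injective, and we check stability. Let $\theta:\mathcal S\to\mathcal M$ be the inverse of $m\mapsto T^*mT$. The functionals $s\mapsto\langle sy,u\rangle$ span the dual of $\mathcal S$, so $\theta(s)=\sum_{i\le N}\langle sy_i,u_i\rangle m_i$ for suitable $y_i,u_i,m_i$. Equivalently, $\theta(s)=A^*(s\otimes I)B$, where $A\zeta=(u_i\otimes\zeta)_i$ and $B\zeta=(y_i\otimes m_i\zeta)_i$. Since $\theta$ preserves adjoints,
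$$\theta(s)=\tfrac14(A+B)^*(s\otimes I)(A+B)-\tfrac14(A-B)^*(s\otimes I)(A-B).$$
If $L$ is a majorant of $T^*\mathbf mT$, then $\tfrac12\big(A^*(L\otimes I)A+B^*(L\otimes I)B\big)$ is a majorant of $\mathbf m$. This proves (1). ∎

*The example.* If $\mathcal S=T^*\mathcal MT$ has a basis of two self-adjoint operators, then $\mathcal M=\mathbb Fe+\mathbb F(I-e)$ for a projection $e$. Put $P_1=T^*eT$ and $P_2=T^*(I-e)T$. Their square roots have ranges $T^*e\mathcal Z$ and $T^*(I-e)\mathcal Z$, which intersect trivially because $T^*$ is injective.

Conversely, given such $P_1,P_2$, let $\mathcal Z$ be the direct sum of the closures of their ranges, and let $Ty=(P_1^{1/2}y,P_2^{1/2}y)$. Then $T^*$ is injective, so $T$ has dense range. Part 3 applies with $e$ the projection onto the first summand.

## C Proof of Theorem 3.1

Statement 2 implies statement 1 by Lemma 2.2. Assume statement 1. Then every $\mathcal S$-valued kernel with an $\mathcal S$-valued majorant has a linearization with an $\mathcal S$-valued Gram kernel.

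*The weak\* closed case.* Choose a weak\* dense sequence $a_1=I,a_2,\dots$ in $\mathcal S$. On $\{0,1,2,\dots\}$, put $K(0,j)=a_j$ and $K(j,0)=a_j^*$ for $j\ge1$, and let all other entries vanish. The diagonal kernel with entries $I$ at $0$ and $2^j\|a_j\|^2I$ at $j$ is an $\mathcal S$-valued majorant.

In the resulting linearization, (4) gives $V(j)=V(1)a_j$ for $j\ge1$. Since $V(0)^*JV(1)=I$, the operator $p=V(1)^*V(1)$ is invertible. We have $a_i^*pa_j\in\mathcal S$ for all $i,j$. By separate weak\* continuity of multiplication, $apb\in\mathcal S$ for all $a,b\in\mathcal S$. Lemma A.2 shows that $\mathcal S$ is an algebra, hence a von Neumann algebra.

*The C\*-algebra case.* Let $h\in M_2(\mathcal S)$ with $0\le h\le I$, and let $e$ be the projection onto the closure of its range. We first show that $e\in M_2(\mathcal S)$.

Let $\mathcal R$ be the norm closure of $h\mathcal S^2$ in the space $\mathcal S^2$ of columns. On $\{1,2\}\sqcup\mathcal R$, put $K(i,d)=d_i$ and $K(d,i)=d_i^*$, and let all other entries vanish. The majorant of Appendix B.2 is now $\mathcal S$-valued. Take a linearization with an $\mathcal S$-valued Gram kernel. By (4), $d\mapsto V(d)$ is linear and has a closed graph on the Banach space $\mathcal R$. Hence $\|V(d)\|\le c\|d\|$ for some $c>0$.

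Put $W=(V(1)\ \ V(2)):\mathcal Y^2\to\mathcal H$ and $l=W^*W\in M_2(\mathcal S)$. Then $d=W^*JV(d)$, so $dd^*\le c^2\|d\|^2l$. Both columns of $h^{1/n}$ belong to $\mathcal R$, which gives $h^{2/n}\le2c^2l$. Letting $n\to\infty$, we get $e\le2c^2l$.

If $y\in\ker h$, then $V(d)^*JWy=d^*y=0$ for all $d\in\mathcal R$, and $V(i)^*JWy=0$ for $i=1,2$. By (4), $Wy=0$. Thus $l$ vanishes on $\ker e$ and is bounded below on $\operatorname{ran}e$. So $e$ is a continuous function of $l$, and $e\in M_2(\mathcal S)$.

It follows that $\mathcal S_{\mathbb C}$ contains the range projection of each of its non-negative elements. In the real case, represent $a+ib$ by $\begin{pmatrix}a&-b\\b&a\end{pmatrix}$.

Let $\mathcal A$ be a maximal abelian \*-subalgebra of $\mathcal S_{\mathbb C}$. The range projection of a non-negative element of $\mathcal A$ commutes with $\mathcal A$, so it lies in $\mathcal A$. Let $(b_n)$ be a bounded increasing self-adjoint sequence in $\mathcal A$, with strong limit $b$. For real $t$, the spectral projection $1_{(t,\infty)}(b)$ is the range projection of $\sum_n2^{-n}(b_n-tI)_+$, so it lies in $\mathcal A$. Since $b$ is a norm limit of linear combinations of these projections, $b\in\mathcal A$.

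By (P1), $\mathcal A$ is weakly closed. By (P2), so is $\mathcal S_{\mathbb C}$. Hence $\mathcal S$ is a von Neumann algebra. ∎
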